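# Short proofs and a correction for the asymptotics of generalized Pearson correlation squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the length of the existing arguments, we revisit the three asymptotic theorems of Li, Tong and Bickel on generalized Pearson correlation squares. We prove their central limit theorem for specified line memberships at full strength from one algebraic identity, Chebyshev's inequality and the scalar central limit theorem. We prove their strong consistency theorem for $K$-lines clustering under fewer hypotheses, with no localization, induction or uniform law of large numbers. Their third theorem, the central limit theorem for unspecified memberships, is false as stated. We give a bivariate Gaussian counterexample in which its nominal 95% interval has limiting coverage of about 63%, and we prove corrected versions.

## 1 Introduction

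Two genes may be positively correlated in one tissue and negatively correlated in another, and their pooled correlation then says little. Li, Tong and Bickel (2018), hereafter LTB, proposed averaging the squared correlations within $K$ groups. The groups are either observed (the *specified* scenario) or found by fitting $K$ lines (the *unspecified* scenario).

LTB's theory consists of a limit theorem for the specified scenario (their Theorem 3.1), strong consistency of the fitted lines (Theorem 3.3), and a limit theorem for the unspecified scenario (Theorem 3.4). We treat all three. Our statements concern the arXiv paper; we have not examined the text of the journal version (Li et al., 2024).

Two lines of earlier work are relevant. The first concerns a single correlation. The textbook proof of its asymptotic normality applies the delta method to the sample moments (Ferguson, 1996). LTB extend this proof by computing a $6K\times6K$ covariance matrix and applying the delta method twice. The most economical earlier treatment that we know is by Dedecker, Guedj and Taupin (2024). For one group, and under somewhat weaker moment conditions, they write $R^2$ as a product of regression slopes, find the joint limit of the slopes, and apply the delta method once. The influence function of a correlation is classical (Devlin, Gnanadesikan and Kettenring, 1975), and our function $g$ below is a multiple of it.

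The second line concerns clustering. Van Aelst et al. (2006) grouped observations by orthogonal regression, and García-Escudero et al. (2009) proved consistency for a trimmed version. LTB adapt Pollard's (1981) proof for $K$-means. That proof confines one center to a ball, confines the others by induction on $K$, and then invokes a uniform law of large numbers. Thorpe et al. (2015) replace the uniform law by $\Gamma$-convergence, but still bound the centers separately. We use the older compactification method of Wald (1949) and Kiefer and Wolfowitz (1956).

This work answers three questions.

- First, does the specified limit theorem need a joint limit law? It does not. An identity shows that the statistic is a single i.i.d. average up to $O_P(n^{-1})$, and LTB's variance formula is the law of total variance for that average.
- Second, must the fitted lines be shown to stay bounded? No separate argument is needed. Adding the line at infinity makes the space of lines compact and keeps the loss continuous.
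- Third, can the estimation of the groups be ignored in the limit? In general it cannot, so LTB's Theorem 3.4 has no proof as stated. The cluster boundaries contribute at first order, as they do in Pollard's (1982) central limit theorem for $K$-means.

Section 2 defines the statistics, Section 3 states the limit theorems, Section 4 gives the counterexample, and Section 5 concludes. Every proof appears in the Supplementary Material below. The two simplified proofs are Sections S1.1 and S1.2, and neither depends on any other result of this paper or of LTB.

## 2 Sample-level measures

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\sim P$, with empirical measure $P_n$. We write $Qf=\int f\,dQ$.

### 2.1 Specified scenario

Here we observe i.i.d. triples $(X_i,Y_i,Z_i)$ with $Z_i\in\{1,\dots,K\}$. Let $\hat p_k$ be the proportion of observations with $Z_i=k$, and let $\hat\rho_k$ be their sample correlation, taken as $0$ when undefined. The statistic is
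$$R^2_{\mathcal{GS}}=\sum_{k=1}^K\hat p_k\hat\rho_k^2 .$$

### 2.2 Unspecified scenario

The distance from $w=(x,y)$ to the line $\ell=\{\beta_0+\beta_1x+\beta_2y=0\}$ is
$$d(w,\ell)=|\beta_0+\beta_1x+\beta_2y|\,/\,(\beta_1^2+\beta_2^2)^{1/2}.\tag{1}$$
For $B=(\ell_1,\dots,\ell_K)$, put
$$f_B(w)=\min_k d^2(w,\ell_k),\qquad W(B,Q)=Qf_B .$$
The cluster $\mathcal C_k(B)$ consists of the points whose nearest line is $\ell_k$, with ties going to the smallest index.

As in LTB's theory, $\hat B_n$ denotes a measurably chosen global minimizer of $W(\cdot,P_n)$. A minimizer exists because the sample has finitely many partitions and each block has a best-fitting line. The statistic $R^2_{\mathcal{GU}}$ is $R^2_{\mathcal{GS}}$ computed with the groups $\mathcal C_k(\hat B_n)$.

## 3 Population-level measures and asymptotics

### 3.1 Specified scenario

Let $p_k=\mathbb P(Z=k)$, let $\rho_k$ be the correlation of $X$ and $Y$ given $Z=k$, and set $\rho^2_{\mathcal{GS}}=\sum_kp_k\rho_k^2$. Define
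$$U=\frac{X-\mathbb E(X\mid Z)}{\operatorname{var}(X\mid Z)^{1/2}},\qquad V=\frac{Y-\mathbb E(Y\mid Z)}{\operatorname{var}(Y\mid Z)^{1/2}},\qquad \mu_{ij,k}=\mathbb E(U^iV^j\mid Z=k).$$
As in LTB's theorem, these definitions presuppose that the $p_k$ and the conditional variances are positive.

### 3.2 Unspecified scenario

Let $B_*$ minimize $W(\cdot,P)$, and let $\widetilde Z=k$ when $(X,Y)\in\mathcal C_k(B_*)$. Write $\rho^2(B)$ for the population measure computed with the groups $\mathcal C_k(B)$, and set $\rho^2_{\mathcal{GU}}=\rho^2(B_*)$. We collect the following hypotheses, all part of LTB's setting.

**Condition U.** The minimizer $B_*$ is unique up to order. Almost surely, exactly one of its lines is nearest to $(X,Y)$. Given $\widetilde Z=k$, both $X$ and $Y$ have positive variances and finite fourth moments, for every $k$.

### 3.3 Asymptotic distributions and consistency

We begin with the specified scenario.

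**Theorem 1** (LTB's Theorem 3.1, with a remainder bound). *Assume $\mu_{40,k},\mu_{04,k}<\infty$ for all $k$. Let*
$$g=2\rho_ZUV-\rho_Z^2(U^2+V^2),$$
*and let $g_i$ be its value at observation $i$. Then*
$$R^2_{\mathcal{GS}}=\frac1n\sum_{i=1}^n(\rho_{Z_i}^2+g_i)+O_P(n^{-1}).\tag{2}$$
*Consequently $\sqrt n(R^2_{\mathcal{GS}}-\rho^2_{\mathcal{GS}})\xrightarrow{d}\mathcal N(0,\sigma^2_{\mathcal S})$, where*
$$\sigma_{\mathcal S}^2=\sum_k(A_{k\mathcal S}+B_{k\mathcal S})+2\sum_{k<r}C_{kr\mathcal S},\tag{3}$$
$$A_{k\mathcal S}=p_k\big[\rho_k^4(\mu_{40,k}+2\mu_{22,k}+\mu_{04,k})-4\rho_k^3(\mu_{31,k}+\mu_{13,k})+4\rho_k^2\mu_{22,k}\big],$$
$$B_{k\mathcal S}=p_k(1-p_k)\rho_k^4,\qquad C_{kr\mathcal S}=-p_kp_r\rho_k^2\rho_r^2 .$$

For Gaussian groups, $\mu_{40,k}=\mu_{04,k}=3$, $\mu_{31,k}=\mu_{13,k}=3\rho_k$ and $\mu_{22,k}=1+2\rho_k^2$. Hence $A_{k\mathcal S}=4p_k\rho_k^2(1-\rho_k^2)^2$, which is LTB's Corollary 3.2.

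**Theorem 2** (LTB's Theorem 3.3, with fewer hypotheses). *Suppose that $W(\cdot,P)$ has a minimizing $K$-tuple of lines $B_*$, unique up to order. Then, almost surely, $\hat B_n\to B_*$ after reordering, and $W(\hat B_n,P_n)\to W(B_*,P)$.*

Convergence of lines means convergence of their normalized coefficients up to sign. LTB also assume a finite second moment, uniqueness for every smaller number of lines, and uniqueness of $\hat B_n$. None of these is needed.

Let $\sigma^2_{\mathcal U}$ denote (3) with $\widetilde Z$ in place of $Z$. LTB's Theorem 3.4 asserts that
$$\sqrt n(R^2_{\mathcal{GU}}-\rho^2_{\mathcal{GU}})\xrightarrow{d}\mathcal N(0,\sigma^2_{\mathcal U}).\tag{4}$$
Section 4 disproves this assertion. It can be repaired by changing either the centering or the variance.

To state the repairs, let $\Theta(B,Q)\in\mathbb R^{6K}$ list the masses, means and covariance matrices of the clusters $\mathcal C_k(B)$ under $Q$. Let $\phi$ map such a list to its weighted sum of squared correlations. Put
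$$\theta_*=\Theta(B_*,P),\qquad\hat\theta=\Theta(\hat B_n,P_n),\qquad\Delta_n=\Theta(B_*,P_n)-\theta_* ,$$
so that $R^2_{\mathcal{GU}}=\phi(\hat\theta)$. Let $\Gamma$ be the covariance matrix of the normal limit of $\sqrt n\Delta_n$.

Let $L(\theta)$ be the tuple of major axes: each line passes through a cluster mean in the direction of the leading eigenvector of that cluster's covariance matrix. One population iteration of the $K$-lines algorithm is then
$$\Lambda(\theta)=\Theta(L(\theta),P).$$
We show in the proof that, under Condition U, $\Lambda$ is defined near $\theta_*$ and fixes $\theta_*$.

**Theorem 3.** *Assume Condition U.*

*(a) We have $\sqrt n\{R^2_{\mathcal{GU}}-\rho^2(\hat B_n)\}\xrightarrow{d}\mathcal N(0,\sigma^2_{\mathcal U})$.*

*(b) If $\Lambda$ has derivative $J$ at $\theta_*$ and $I-J$ is invertible, then*
$$(I-J)(\hat\theta-\theta_*)=\Delta_n+o_P(n^{-1/2}),\tag{5}$$
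*and*
$$\sqrt n(R^2_{\mathcal{GU}}-\rho^2_{\mathcal{GU}})\xrightarrow{d}\mathcal N(0,\omega^{\mathsf T}\Gamma\omega),\qquad \omega=(I-J^{\mathsf T})^{-1}\nabla\phi(\theta_*).$$

*(c) For $K\ge2$, let $\operatorname{gap}(w)$ be the difference between the two smallest distances from $w$ to the lines of $B_*$. If*
$$\int(1+|w|^2)\,\mathbf 1\{\operatorname{gap}(w)\le t(1+|w|)\}\,P(dw)=o(t)\qquad(t\downarrow0),$$
*then $J=0$ and (4) holds.*

## 4 A Gaussian counterexample

LTB's proof of (4) shows that the sample moments computed with estimated and with population labels differ by $o_P(1)$. It then applies Slutsky's theorem after multiplying by $\sqrt n$, which requires a difference of $o_P(n^{-1/2})$. The next result shows that this gap cannot be filled.

Fix $s>1$. Let $S\sim\mathcal N(0,s)$ and $T\sim\mathcal N(0,1)$ be independent, and take
$$X=2S-T,\qquad Y=S+2T,\qquad K=2.$$
Put $m=\sqrt{2/\pi}$, $\kappa=m^2$ and $\tau=1-\kappa$, and define
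$$\nu=\frac{3-2\kappa-3\kappa^2}{\tau^2},\qquad\gamma=\frac{100s\tau(s-\tau)}{(4s+\tau)^2(s+4\tau)^2},$$
$$\mathcal V(t)=\gamma^2\{(s+\tau)^2(1+\nu)+9s\tau t^2\}.$$

**Theorem 4.** *This distribution satisfies Condition U and LTB's further hypotheses: the best single line is unique, and for $n\ge5$, almost surely, $\hat B_n$ is unique up to order and leaves no observation tied. Here $\sigma^2_{\mathcal U}=\mathcal V(1)$, but*
$$\sqrt n(R^2_{\mathcal{GU}}-\rho^2_{\mathcal{GU}})\xrightarrow{d}\mathcal N(0,\mathcal V(t_s)),\qquad t_s=\frac{s-\tau}{\tau(s-1)}>1 .$$
*In particular, (4) is false.*

For $s=2$, the variances of $X$ and $Y$ are $9$ and $6$, and their covariance is $2$. The formulas give $\mathcal V(t_s)/\mathcal V(1)\approx4.74$, so the interval $R^2_{\mathcal{GU}}\pm1.96\,\sigma_{\mathcal U}/\sqrt n$ has limiting coverage of about $0.63$. As $s\downarrow1$, the variance ratio tends to infinity.

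## 5 Discussion

The specified limit theorem and the consistency theorem need no probabilistic limit theorems beyond the scalar ones. In the unspecified scenario, LTB's variance is correct for inference on $\rho^2(\hat B_n)$, the population measure of the partition actually found. Inference on $\rho^2_{\mathcal{GU}}$ must in general also account for the variability of that partition. We have not determined the limit for this fixed target when $\Lambda$ is not differentiable or $I-J$ is singular.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Theorem 1

Fix $k$, write $\rho=\rho_k$, and let a bar denote the average over group $k$. Each of
$$\bar U,\quad\bar V,\quad\overline{U^2}-1,\quad\overline{V^2}-1,\quad\overline{UV}-\rho,\quad\bar g$$
is $1/\hat p_k$ times an average of $n$ centered i.i.d. variables with finite variance. Since $\hat p_k\to p_k>0$, all six are $O_P(n^{-1/2})$ by Chebyshev's inequality.

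Put $a=\overline{U^2}-\bar U^2$, $b=\overline{V^2}-\bar V^2$ and $c=\overline{UV}-\bar U\bar V$. Standardizing does not change a correlation, so $ab\,\hat\rho_k^2=c^2$. Expanding the right side verifies the identity
$$ab\,(\hat\rho_k^2-\rho^2)=\{2\rho c-\rho^2(a+b)\}+(c-\rho)^2-\rho^2(a-1)(b-1).$$
The term in braces is $\bar g+O_P(n^{-1})$, the other two terms are $O_P(n^{-1})$, and $ab=1+O_P(n^{-1/2})$. Therefore
$$\hat\rho_k^2=\rho^2+\bar g+O_P(n^{-1}).$$
Multiplying by $\hat p_k$ and summing over $k$ gives (2).

Because $\mathbb E(g\mid Z)=0$, the summands in (2) have mean $\rho^2_{\mathcal{GS}}$ and variance $\mathbb Eg^2+\operatorname{var}(\rho_Z^2)$. Squaring $g$ gives $\mathbb Eg^2=\sum_kA_{k\mathcal S}$, while
$$\operatorname{var}(\rho_Z^2)=\sum_kp_k\rho_k^4-\Big(\sum_kp_k\rho_k^2\Big)^2=\sum_kB_{k\mathcal S}+2\sum_{k<r}C_{kr\mathcal S}.$$
The scalar central limit theorem finishes the proof. ∎

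### S1.2 Proof of Theorem 2

Represent a line by its unit coefficient vector $(\beta_0,\beta_1,\beta_2)$, up to sign. Adding the point $\ell_\infty=\pm(1,0,0)$ gives the compact projective plane $\mathbb L$. Set $d(w,\ell_\infty)=\infty$. Near $\ell_\infty$, the numerator of (1) tends to $1$ and the denominator tends to $0$. Thus, for each $w$, the map $B\mapsto f_B(w)$ is continuous from $\mathbb L^K$ to $[0,\infty]$.

Let $W_*=W(B_*,P)$. Any $B\in\mathbb L^K$ with $W(B,P)\le W_*$ is a reordering of $B_*$. Indeed, $B$ cannot contain $\ell_\infty$: replacing those entries by arbitrary lines would not increase $W$, and would give infinitely many minimizers.

Take a countable base of nonempty open sets $O\subset\mathbb L^K$, and put $f_O=\inf_{B\in O}f_B$. This function is measurable, since a countable dense subset of $O$ gives the same infimum. The strong law holds for nonnegative variables even when the mean is infinite. So, almost surely, $P_nf_{B_*}\to W_*$ and $P_nf_O\to Pf_O$ for every $O$. Fix such an outcome.

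Suppose that $\hat B_n\to B\in\mathbb L^K$ along a subsequence. For every basic set $O\ni B$, eventually along that subsequence,
$$P_nf_O\le W(\hat B_n,P_n)\le P_nf_{B_*}.$$
Let $n\to\infty$, and then let $O$ decrease through a neighborhood base at $B$. Continuity gives $f_O\uparrow f_B$, so monotone convergence yields
$$W(B,P)\le\liminf W(\hat B_n,P_n)\le\limsup W(\hat B_n,P_n)\le W_* .$$
Hence $B$ is a reordering of $B_*$, and equality holds throughout. By compactness, every subsequence has a convergent further subsequence, which proves both assertions. ∎

### S1.3 Proof of Theorem 3

This proof uses two standard facts about empirical processes.

**(E1)** Fix $r$ and a function $h$ with $Ph^2<\infty$. Let $\mathcal C$ range over intersections of at most $r$ sets $\{q<0\}$ or $\{q\le0\}$, where each $q$ is a polynomial of degree at most two on $\mathbb R^2$. Then the functions $h\mathbf 1_{\mathcal C}$ form a $P$-Donsker class.

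This is the Donsker theorem for VC classes (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7, with Lemmas 2.6.15, 2.6.17 and 2.6.18). Its measurability condition holds because every such indicator is a pointwise limit of ones defined with rational coefficients.

**(E2)** If random functions $\hat f_n$ belong to a $P$-Donsker class, $f\in L^2(P)$, and $P(\hat f_n-f)^2\to0$ in probability, then $(P_n-P)(\hat f_n-f)=o_P(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

*Part (a).* Order $\hat B_n$ as in Theorem 2. Let $H_B$ be the vector of the $6K$ functions $h\mathbf 1_{\mathcal C_k(B)}$, with $h\in\{1,x,y,x^2,xy,y^2\}$. Almost surely, $H_{\hat B_n}(w)\to H_{B_*}(w)$ at every untied point $w$. By dominated convergence, the convergence also holds in $L^2(P)$. Facts (E1) and (E2) give
$$(P_n-P)H_{\hat B_n}=(P_n-P)H_{B_*}+o_P(n^{-1/2}).$$

We can write $\Theta(B,Q)=G(QH_B)$, where $G$ is continuously differentiable near $M=PH_{B_*}$. For any such map,
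$$G(M_1)-G(M_2)=G'(M)(M_1-M_2)+o(|M_1-M_2|)\qquad(M_1,M_2\to M).$$
It follows that $\sqrt n\Delta_n$ has a centered normal limit, that $\Theta(\hat B_n,P)\to\theta_*$ almost surely, and that
$$\hat\theta-\Theta(\hat B_n,P)=\Delta_n+o_P(n^{-1/2}).\tag{6}$$
The same expansion applied to $\phi$ at $\theta_*$ gives
$$\begin{aligned}R^2_{\mathcal{GU}}-\rho^2(\hat B_n)&=\nabla\phi(\theta_*)^{\mathsf T}\Delta_n+o_P(n^{-1/2})\\&=\phi(\Theta(B_*,P_n))-\rho^2_{\mathcal{GU}}+o_P(n^{-1/2}).\end{aligned}$$
Now $\phi(\Theta(B_*,P_n))$ is the specified statistic of the i.i.d. triples $(X_i,Y_i,\widetilde Z_i)$. Theorem 1 therefore proves (a), and shows that
$$\sigma^2_{\mathcal U}=\nabla\phi(\theta_*)^{\mathsf T}\Gamma\,\nabla\phi(\theta_*).\tag{7}$$

*Part (b).* Let $B$ minimize $W(\cdot,Q)$, where $Q$ is $P$ or $P_n$. Replacing $\ell_k$ by a line $\ell$ gives a tuple $B'$ with
$$0\le W(B',Q)-W(B,Q)\le Q\big[\{d^2(\cdot,\ell)-d^2(\cdot,\ell_k)\}\mathbf 1_{\mathcal C_k(B)}\big].$$
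So $\ell_k$ is a best-fitting line of its own cluster, and any other best-fitting line gives another minimizer.

For $Q=P$, uniqueness thus forces each cluster covariance matrix to have distinct eigenvalues. Hence $L$ is smooth near $\theta_*$, with $L(\theta_*)=B_*$ and $\Lambda(\theta_*)=\theta_*$. For $Q=P_n$, we get $\hat B_n=L(\hat\theta)$ whenever $\hat\theta$ is near $\theta_*$, an event whose probability tends to one.

Put $\delta=\hat\theta-\theta_*=o_P(1)$. Equation (6) becomes
$$\delta=\Lambda(\hat\theta)-\Lambda(\theta_*)+\Delta_n+o_P(n^{-1/2})=J\delta+o_P(|\delta|)+\Delta_n+o_P(n^{-1/2}).$$
Invertibility of $I-J$ gives first $\delta=O_P(n^{-1/2})$ and then (5). Expanding $\phi$ gives the stated limit.

*Part (c).* Since $L$ is smooth, there is a constant $C$ with the following property. For small $\varepsilon=|\theta-\theta_*|$, passing from $B_*$ to $L(\theta)$ changes the distance from $w$ to each line by at most $C\varepsilon(1+|w|)$. A point can therefore change cluster only if $\operatorname{gap}(w)\le2C\varepsilon(1+|w|)$. The hypothesis gives $PH_{L(\theta)}-PH_{B_*}=o(\varepsilon)$, so $J=0$. Part (b) and (7) now give (4). ∎

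### S1.4 Proof of Theorem 4

The map $(S,T)\mapsto(X,Y)$ is a rotation followed by a dilation. We may therefore carry out the clustering, and record $\theta$, in the coordinates $(S,T)$. The best single line is unique because $s>1$.

*Step 1: the unique optimal pair of lines is $T=\pm m$.* For $N\sim\mathcal N(\mu,1)$, we have $\mathbb E(\operatorname{sgn}N\mid|N|)=\tanh(\mu|N|)$. Hence
$$\frac{d}{d\mu}\operatorname{var}|N|=2\mu-2\,\mathbb E|N|\;\mathbb E\operatorname{sgn}N=2\operatorname{cov}\big(|N|,\tanh(\mu|N|)\big).$$
The last expression has the sign of $\mu$. So $\operatorname{var}|N|\ge\tau$, with equality only at $\mu=0$.

Identify two lines with their signed distance functions $\ell_1,\ell_2$, and put $f_1=(\ell_1+\ell_2)/2$ and $f_2=(\ell_1-\ell_2)/2$. Then
$$\min(\ell_1^2,\ell_2^2)=(|f_1|-|f_2|)^2 .$$
The gradients of $f_1$ and $f_2$ are orthogonal, and their squared lengths sum to one. Under $\mathcal N((x,0),I)$, the variables $f_1$ and $f_2$ are thus independent normals, possibly degenerate, whose variances sum to one. Under that law,
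$$\mathbb E\min(\ell_1^2,\ell_2^2)=\operatorname{var}|f_1|+\operatorname{var}|f_2|+(\mathbb E|f_1|-\mathbb E|f_2|)^2\ge\tau.\tag{8}$$

The law of $(S,T)$ is the mixture of these laws over $x\sim\mathcal N(0,s-1)$. So $W\ge\tau$, and the lines $T=\pm m$ attain this value.

Any minimizer gives equality in (8) for almost every $x$. Each nonconstant $f_j$ then vanishes at almost every point $(x,0)$, and so is a multiple of $T$. By orthogonality, exactly one $f_j$ is nonconstant, and it equals $\pm T$. Equality in (8) forces the other to be a constant of modulus $\mathbb E|T|=m$. This proves uniqueness.

Up to a null set, the clusters are the half-planes $\{\pm T>0\}$. Each has mass $1/2$, mean $(0,\pm m)$, and
$$(a,b,c):=(\operatorname{var}S,\operatorname{var}T,\operatorname{cov}(S,T))=(s,\tau,0).$$
Condition U follows.

*Step 2: the sample minimizer is unique.* View the observations as complex numbers $z_1,\dots,z_n$. For an index set $A$ with sample mean $z_A$, put $q_A=\sum_{i\in A}(z_i-z_A)^2$. The least sum of squared distances from these points to a line is the smaller eigenvalue of their scatter matrix,
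$$e(A)=\tfrac12\Big(\sum_{i\in A}|z_i-z_A|^2-|q_A|\Big),\qquad e(\emptyset)=0 .$$
The best line is unique when $q_A\ne0$.

Let $\Omega\subset\mathbb C^n$ be the set on which $q_A\neq0$ whenever $|A|\ge2$. It is the complement of the zero set of a nonzero complex polynomial, so it is open, connected and of full measure. Every $e(A)$ is real-analytic on $\Omega$.

Consider distinct unordered partitions $\{A,A^c\}$ and $\{D,D^c\}$, named so that $A$ is a largest of the four blocks. Then $|A|\ge3$, and $A$ meets both $D$ and $D^c$. Place distinct points with $D$ on one line and $D^c$ on a parallel line. In this configuration $e(D)+e(D^c)=0<e(A)$. By continuity, the difference of the two partition costs is a nonzero analytic function on $\Omega$, so it vanishes only on a null set.

Almost surely, then, the optimal partition is unique. Both blocks have at least two points, since otherwise moving a point into the smaller block would not increase the cost. Every minimizing pair of lines, with any resolution of ties, induces this partition and consists of the best lines of its blocks. The pair is therefore unique, and no observation is tied.

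*Step 3: the derivative of $\Lambda$.* Let $\theta=\theta_*+\delta$, with $\varepsilon=|\delta|$ small. Write $\bar\delta_T,\bar\delta_a,\bar\delta_b,\bar\delta_c$ for the changes in the mean of $T$ and in $a,b,c$, each averaged over the two clusters with equal weights. Put
$$u=\bar\delta_T,\qquad v=\bar\delta_c/(s-\tau).$$

The lines of $L(\theta)$ are $T=\alpha_\pm+\eta_\pm S$. Up to $O(\varepsilon^2)$, the intercept $\alpha_\pm$ is the mean of $T$ listed in $\theta$, and the eigenvector equation gives $\eta_\pm=c_\pm/(s-\tau)$. Let
$$\ell_\pm=(T-\alpha_\pm-\eta_\pm S)/(1+\eta_\pm^2)^{1/2}.$$
A point is nearer to the line $\ell_+$ exactly when $(\ell_--\ell_+)(\ell_-+\ell_+)>0$.

The first factor is $2m+O(\varepsilon)(1+|S|+|T|)$. It is positive on a disc of radius of order $1/\varepsilon$, whose complement contributes $O(\varepsilon^2)$ to every Gaussian moment. The second factor is a positive multiple of $T-u'-v'S$, where $(u',v')=(u,v)+O(\varepsilon^2)$.

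The density of $T$ at zero is $m/2$. Taylor expansion of the integral over $T$ from $0$ to $u'+v'S$ therefore gives, for each polynomial $q$,
$$\mathbb E[q\,\mathbf 1_{\mathcal C_\pm(L(\theta))}]=\mathbb E[q\,\mathbf 1\{\pm T>0\}]\mp\frac m2\,\mathbb E[q(S,0)(u+vS)]+O(\varepsilon^2).$$
The remainder is integrable because, given $S$, it is bounded by $\varepsilon^2$ times a fixed polynomial in $|S|$. Taking $q=1,S,T,S^2,T^2,ST$, we find that $\Lambda(\theta)$ has the following entries, up to $O(\varepsilon^2)$.

| mass | mean of $S$ | mean of $T$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|
| $(1\mp mu)/2$ | $\mp msv$ | $\pm m+\kappa u$ | $s$ | $\tau\pm m(1-2\kappa)u$ | $\kappa sv$ |

Thus $J$ exists, $J\delta$ depends only on $(u,v)$, and $J$ acts on these two coordinates by
$$(u,v)\mapsto(\kappa u,\lambda v),\qquad\lambda=\frac{\kappa s}{s-\tau}=1-\frac1{t_s}<1 .$$
If $J\delta=\delta$, then $u=v=0$, and so $\delta=J\delta=0$. Hence $I-J$ is invertible and Theorem 3(b) applies.

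*Step 4: the two variances.* Let $\xi=T-m\operatorname{sgn}T$. It is independent of $S$ and centered on each half-plane, with $\mathbb E\xi^2=\tau$ and $\mathbb E\xi^4=\nu\tau^2$. The averaged $(a,b,c)$ entries of $\Delta_n$ are
$$P_n(S^2-s,\ \xi^2-\tau,\ S\xi)+O_P(n^{-1}).$$
Take $\delta=\hat\theta-\theta_*$ and average (5) over the two clusters. The table gives
$$(\bar\delta_a,\bar\delta_b,\bar\delta_c)=P_n(S^2-s,\ \xi^2-\tau,\ t_sS\xi)+o_P(n^{-1/2}).\tag{9}$$

Within a cluster, the squared correlation of $X$ and $Y$ is
$$F(a,b,c)=1-\frac{25(ab-c^2)}{(4a+b-4c)(a+4b+4c)},$$
and differentiation gives
$$\nabla F(s,\tau,0)=\gamma\Big(\frac{s+\tau}s,\,-\frac{s+\tau}\tau,\,3\Big).$$
Both population clusters have the same value of $F$, so the changes in their masses cancel at first order. By (9),
$$R^2_{\mathcal{GU}}-\rho^2_{\mathcal{GU}}=\gamma\,P_n\Big[(s+\tau)\Big(\frac{S^2}s-\frac{\xi^2}\tau\Big)+3t_sS\xi\Big]+o_P(n^{-1/2}).$$
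The two terms in brackets are centered and uncorrelated, with variances $(s+\tau)^2(1+\nu)$ and $9s\tau t_s^2$. The limit is therefore $\mathcal N(0,\mathcal V(t_s))$.

By (7), $\sigma^2_{\mathcal U}$ results from the same calculation with $\Delta_n$ in place of $\delta$, that is, with $1$ in place of $t_s$. Since $\gamma>0$ and $t_s>1$, we have $\sigma^2_{\mathcal U}=\mathcal V(1)<\mathcal V(t_s)$. ∎

## References

Dedecker, J., O. Guedj, and M.-L. Taupin (2024). Asymptotic confidence interval for $R^2$ in multiple linear regression. arXiv:2401.12598.

Devlin, S. J., R. Gnanadesikan, and J. R. Kettenring (1975). Robust estimation and outlier detection with correlation coefficients. *Biometrika* 62, 531–545.

Ferguson, T. S. (1996). *A Course in Large Sample Theory*. Chapman & Hall.

García-Escudero, L. A., A. Gordaliza, R. San Martín, S. Van Aelst, and R. Zamar (2009). Robust linear clustering. *Journal of the Royal Statistical Society, Series B* 71, 301–318.

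Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27, 887–906.

Li, J. J., X. Tong, and P. J. Bickel (2018). Generalized Pearson correlation squares for capturing mixtures of bivariate linear dependences. arXiv:1811.09965.

Li, J. J., H. J. Zhou, P. J. Bickel, and X. Tong (2024). Dissecting gene expression heterogeneity: generalized Pearson correlation squares and the $K$-lines clustering algorithm. *Journal of the American Statistical Association* 119, 2450–2463.

Pollard, D. (1981). Strong consistency of $k$-means clustering. *Annals of Statistics* 9, 135–140.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. *Annals of Probability* 10, 919–926.

Thorpe, M., F. Theil, A. M. Johansen, and N. Cade (2015). Convergence of the $k$-means minimization problem using $\Gamma$-convergence. arXiv:1501.01320.

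Van Aelst, S., X. Wang, R. H. Zamar, and R. Zhu (2006). Linear grouping using orthogonal regression. *Computational Statistics & Data Analysis* 50, 1287–1312.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.
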